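# LEAST INTEGER ELEMENTS OF SEMIALGEBRAIC PRE-LEONTIEF SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Introduction

Tamir [12] introduced the pre-Leontief functions and proved that the nonempty regions defined by a continuous one have least elements. His argument applies also to the integer points of these regions, that is, to indivisible goods. In this paper we ask in what ways the least integer element can depend on the lower bound imposed on the variables.

We determine exactly which functions occur as a coordinate of that element, for semialgebraic, polynomial and quadratic systems with integer coefficients. The three classes are distinct, and every function obtained from a polynomial system is already obtained from a cubic one. It also follows that the sets of values taken by one variable on the integer solutions are, in all three cases, exactly the Diophantine sets with polynomially bounded witnesses. This holds although no bound is placed on any variable of the system.

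We write $N=\{0,1,2,\dots\}$, $|x|=\max_j|x_j|$, and $x\wedge y$ for the componentwise minimum. A scalar used as a vector has all its components equal. For a set $S$ of indices, $x_S$ is the corresponding subvector and $S^c$ is the complement of $S$.

**Definition:** A function $f:R^n_+\to R^m$ is *pre-Leontief* if each $f_i$ is nonincreasing in all variables except possibly one, $x_{k(i)}$. We call $f$ *semialgebraic* if its graph is a Boolean combination of polynomial inequalities with integer coefficients. We call it *polynomial* if each $f_i$ is a polynomial with integer coefficients, and *quadratic* if in addition the degrees are at most two. A *system* is an inequality $f(x)+q\ge0$ with $f$ pre-Leontief and $q\in Z^m$. Its *solutions* are the points of $N^n$ that satisfy it.

The starting point is the following extension of a result of Cottle and Veinott [3].

**Theorem 1** ([12]): If $f$ is a continuous pre-Leontief function, $q\in R^m$ and $a\ge0$, then $X^+_{q,a}=\{x\mid f(x)+q\ge0,\ x\ge a\}$ is empty or has a least element.

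The proof shows, without using continuity, that $X^+_{q,a}$ is closed under $\wedge$. Hence, if this set has integer points, the one with the smallest sum of coordinates is the least of them.

**Definition:** Fix a system and indices $p,\ell\le n$. For $a\in N^p$ let $\bar x(a)$ be the least solution with $(x_1,\dots,x_p)\ge a$. Put $F(a)=\bar x_\ell(a)$, and $F(a)=\infty$ if there is no such solution. We call $F$ a *least element function* of the system.

**Definition:** A set $A\subseteq N^p$ is *bounded Diophantine* if, for some integer polynomial $P$ and some positive integer $c$,

$$a\in A\iff P(a,w)=0\ \text{ for some vector } w \text{ over } N \text{ with } |w|\le(|a|+2)^c .$$

These are the $E_1$ sets of bounded arithmetic [13], and in binary notation they belong to NP. Slack variables, products and sums of squares show that the class contains every Boolean combination of integer polynomial inequalities. They also show that it is closed under finite unions, finite intersections and polynomially bounded existential quantifiers, and that $P$ may be chosen so that all its zeros over $N$ obey the bound.

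Our constructions use the following pre-Leontief inequalities.

- (E1) linear inequalities $\sum\alpha_jx_j+\beta\ge0$ with integer coefficients and at most one $\alpha_j>0$;
- (E2) $z-xy\ge0$;
- (E3) $z^2-x\ge0$;
- (E4) $-x(1-z)^2\ge0$;
- (E5) $z-\min(x,y)\ge0$.

Given $F$, an integer $c\ge1$ and a point $a$ with $F(a)<\infty$, we say that the coordinate $j$ is *large* at $a$ if $a_j\ge(F(a)+2)^c$. Our main result is the following.

**Theorem 2:** A function $F:N^p\to N\cup\{\infty\}$ is a least element function of a semialgebraic, a polynomial, or a quadratic system, respectively, if and only if

(i) $F$ is isotone;

(ii) the set $\{(a,z)\in N^{p+1}\mid F(a)\le z\}$ is bounded Diophantine;

(iii) for some $c\ge1$, every finite value $F(a)$ remains unchanged when the coordinates that are large at $a$ are replaced by arbitrary integers $\ge\lambda$, where

$$\lambda=\begin{cases}(F(a)+2)^c&\text{in the semialgebraic case,}\\ c&\text{in the polynomial case,}\\ 0&\text{in the quadratic case.}\end{cases}$$

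Moreover, the set in (ii) is then a projection of the solution set of a system of inequalities (E1)–(E3), together with (E4) in the polynomial case and (E5) in the semialgebraic case.

**Example 1:** The function $\min(a_1,a_2)$ comes from a semialgebraic system but from no polynomial one. The function $\min(a,1)$ comes from a cubic system but from no quadratic one. The function $\lceil\log_2(a+1)\rceil$ comes from no semialgebraic system. Each negative statement follows from (iii).

The closest earlier result known to us is due to Bodirsky and Mamino [1]. In the order-dual setting, they show that the semilinear subsets of $Q^n$ closed under $\wedge$ are generated from finitely many relations by intersection and projection. Finite domains had been treated by Jeavons and Cooper [5]. Theorem 9 below is a nonlinear, integer counterpart.

For linear systems, least integer elements can be found by rounding [2], and integer feasibility is NP-complete when the dimension is allowed to vary [7]. For quadratic inequalities without the pre-Leontief property, the projections are all the recursively enumerable sets. This is a consequence (see also [6]) of the Davis–Putnam–Robinson–Matiyasevich theorem [9]: every recursively enumerable subset of $N^p$ is a projection of the set of zeros over $N$ of an integer polynomial.

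We first prove that the conditions of Theorem 2 are necessary.

## Necessary Conditions

Fix a semialgebraic system and put $g=f+q$. By the Tarski–Seidenberg theorem, each condition $g_i(x)\ge0$ is a Boolean combination of integer polynomial inequalities.

We also use Dickson's lemma [4], which states that a subset of $N^p$ has finitely many minimal elements. In particular, membership of $a$ in a given upward closed set depends only on $a\wedge c$, once $c$ is large enough.

**Definition:** Let $S\subseteq\{1,\dots,n\}$ and $u\in N^{S^c}$. The pair $(S,u)$ is a *partial solution* if $g_i(u,w)\ge0$ for all $w\in R^S_+$ and all $i$ with $k(i)\notin S$.

One may regard the coordinates in $S$ as infinite. The next lemma is Tamir's argument applied to such points.

**Lemma 3:** If $(S,u)$ is a partial solution and $x$ is a solution, then $y=(u\wedge x_{S^c},\,x_S)$ is a solution.

Proof:

If $y_{k(i)}=x_{k(i)}$, then $g_i(y)\ge g_i(x)\ge0$. Otherwise $k(i)\notin S$ and $y_{k(i)}=u_{k(i)}$, so that $g_i(y)\ge g_i(u,x_S)\ge0$. ∎

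**Lemma 4:** There are positive integers $K$ and $c$ with the following properties.

(1) For all $i$, $S$ and $u\in N^{S^c}$, the inequality $g_i(u,M)\ge0$ has the same truth value for all scalars $M\ge(|u|+2)^K$.

(2) For every solution $x$ and every $z\in N$ there is a set $S$ such that $(S,x_{S^c})$ is a partial solution, $x_j>z$ for $j\in S$, and $x_j<(z+2)^c$ for $j\notin S$.

Proof:

Substitute $(u,M)$ in the finitely many polynomials that describe the system. For a suitable $K$, the results are polynomials in $M$ with integer coefficients of absolute value at most $(|u|+2)^K-1$. By Cauchy's bound, each of them is identically zero or has no root $\ge(|u|+2)^K$. This proves (1).

For (2), put $B_0=z$ and $B_{h+1}=(B_h+2)^K$. One of the intervals $(B_h,B_{h+1}]$, $h=0,\dots,n$, contains no coordinate of $x$. For this $h$ let $S=\{j\mid x_j>B_{h+1}\}$ and $u=x_{S^c}$, so that $|u|\le B_h$.

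If $k(i)\notin S$, then $g_i(u,B_{h+1})\ge g_i(x)\ge0$. By (1), $g_i(u,M)\ge0$ for all large $M$, and monotonicity gives $g_i(u,w)\ge0$ for all $w\ge0$. Finally, $B_n$ is a fixed polynomial in $z$, so $B_n<(z+2)^c$ for some $c$ independent of $z$. ∎

Proof of Theorem 2 (necessity):

Condition (i) is clear. Take $c$ from Lemma 4, and increase it so that finiteness of $F(a)$ depends only on $a\wedge c$.

We claim that $F(a)\le z$ if and only if $F(a)<\infty$ and there is a partial solution $(S,u)$ with

$$\ell\notin S,\qquad u_\ell\le z,\qquad |u|<(z+2)^c,\qquad u_j\ge a_j\ \ (j\le p,\ j\notin S). \tag{1}$$

One direction is Lemma 4(2) applied to $\bar x(a)$, and the other is Lemma 3 applied to $\bar x(a)$.

Finiteness of $F(a)$ is a Boolean combination of conditions $a_j\ge s$ with $s\le c$. By Lemma 4(1), a pair satisfying (1) is a partial solution exactly when $g_i(u,((z+2)^c+2)^K)\ge0$ for all $i$ with $k(i)\notin S$. Since there are finitely many sets $S$, this proves (ii).

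We turn to (iii). Let $z=F(a)<\infty$ and $x=\bar x(a)$, and take $S$ from Lemma 4(2). All large coordinates lie in $S$, and $\ell\notin S$. Increasing the large coordinates of $a$ changes neither $a\wedge c$ nor the validity of (1) for $u=x_{S^c}$. Hence it does not change $F$.

Let $a'\le a$ be obtained by setting the large coordinates equal to $\lambda$. By isotonicity, it remains only to show that $F(a')\ge F(a)$.

In the semialgebraic case, the altered coordinates are still large at $a'$, because $F(a')\le z$. We have just seen that increasing such coordinates does not change $F$, so $F(a)=F(a')$.

In the other two cases let $x'=\bar x(a')\le x$. It suffices to show that $(S,x'_{S^c})$ is a partial solution. Indeed, Lemma 3 then shows that $(x'_{S^c},x_S)$ is a solution. Its first $p$ coordinates dominate $a$, so $F(a)\le x'_\ell=F(a')$.

Fix $i$ with $k(i)\notin S$. Since $g_i(x')\ge0$, it is enough to prove that

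$$\partial_jg_i(x'_{S^c},w)=0\qquad(j\in S,\ w\in R^S_+). \tag{2}$$

The polynomial $g_i$ is nonnegative on the set

$$D=\{\xi\in R^n_+\mid \xi_{k(i)}=x_{k(i)},\ \xi_{S^c}\le x_{S^c}\}.$$

A polynomial that is nonnegative and nonincreasing on a half-line is constant. Therefore $\partial_jg_i=0$ on $D$ for every $j\in S$.

If $f$ is quadratic, then $\partial_jg_i$ is affine and nonpositive on $R^n_+$, and so it is nonincreasing in every variable. Thus $0\ge\partial_jg_i(x'_{S^c},w)\ge\partial_jg_i(x_{S^c},w)=0$, which is (2).

In the polynomial case we impose one more requirement on $c$, depending only on the system. Consider any $i$, $j$ and any index set $L\not\ni k(i)$ such that $\partial_jg_i$ is not identically zero on $\{\xi_L=0\}$. This derivative vanishes identically on $\{\xi_L=0,\ \xi_{k(i)}=s\}$ for only finitely many $s$. Let $c_0$ be a positive integer exceeding all these values of $s$.

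The sets of those $a$ for which $\bar x(a)$ does not exist or $\bar x_j(a)\ge s$, where $j\le n$ and $s=1,\dots,c_0$, are upward closed. We may therefore assume that $c$ was chosen so that $\bar x(a)\wedge c_0$ depends only on $a\wedge c$. As $a'\wedge c=a\wedge c$, this gives $x'\wedge c_0=x\wedge c_0$.

If $x'_{k(i)}=x_{k(i)}$, the points in (2) lie in $D$, and we are done. Otherwise $x_{k(i)}\ge c_0$. Put $L=\{h\notin S\mid x_h=0\}$. The set $D$ has nonempty interior in the affine space $\{\xi_L=0,\ \xi_{k(i)}=x_{k(i)}\}$, so $\partial_jg_i$ vanishes on that space. By the choice of $c_0$ it vanishes on all of $\{\xi_L=0\}$. Since $x'_L=0$, (2) follows. ∎

## Arithmetic in Quadratic Systems

A pre-Leontief inequality cannot force one variable to rise when another falls, so subtraction is not directly available. We shall carry an integer $s$ as a pair $t^d+s$, $t^d-s$, where $t$ is a counter. This is a form of the double-rail device of monotone circuit theory (compare [11]). The main work is to extract from one counter arbitrarily many independent integers, each with both members of its pair.

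Call a relation on $N$ *definable* if it is a projection of the solution set of finitely many inequalities (E1)–(E3). Definable relations are closed under conjunction and existential quantification.

By (E1) and (E2), the relation $y\ge Q(x)$ is definable whenever $Q$ is a polynomial with coefficients in $N$. The relation "$y\ge1$ and $y^d\ge x$" is also definable: choose $2^h\ge d$, write the inequality as $y^{2^h}\ge x'\ge xy^{2^h-d}$, and use (E3) repeatedly.

**Definition:** Let $T\subseteq\{2,3,\dots\}$ be definable.

- $\mathcal U(T)$ is the set of functions $u:T\to N$ for which $\{(t,y)\mid t\in T,\ y\ge u(t)\}$ is definable.
- $\mathcal A(T)$ is the set of functions $s:T\to Z$ such that $|s|$ is bounded by a power of $t$, and $s+P\in\mathcal U(T)$ for some $P\in Z[t]$.
- A function $s$ is *balanced* on $T$ if both $s$ and $-s$ belong to $\mathcal A(T)$.

The set $\mathcal U(T)$ contains $t-2$ and the constants in $N$, and it is closed under sums, products and $u\mapsto\lceil\sqrt u\,\rceil$. With any $u\ge1$ it also contains $u-1$ and $\lceil u^{1/3}\rceil$. The set $\mathcal A(T)$ contains $Z[t]$ and is closed under sums. All three notions are preserved by restriction to a definable subset of $T$.

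For $P\in Z[t]$ and large $d$, the expansion of $t^d-P$ in powers of $t-2$ has coefficients in $N$. Consequently,

$$s\in\mathcal A(T)\ \Longrightarrow\ t^d+s\in\mathcal U(T)\ \text{ for all large } d. \tag{3}$$

**Lemma 5:**

(1) If $s\in\mathcal A(T)$, then $\{(t,x)\mid t\in T,\ x+s(t)\le0\}$ is definable. In particular, so is $\{t\in T\mid s(t)\le0\}$.

(2) The balanced functions on $T$ form a ring containing $Z[t]$.

(3) Let $\gamma$ be a positive integer. If $s\in\mathcal A(T)$, then $\lceil s/(\gamma t)\rceil$ and $\lfloor s/(\gamma t)\rfloor$ belong to $\mathcal A(T)$. If $s$ is balanced, so are they.

Proof:

For (1), use (3) and the conditions $y\ge t^d+s(t)$, $t^d\ge x+y$.

For (2), let $s,s'$ be balanced and put $P=t^d$ with $d$ large. Then

$$ss'+3P^2=(P+s)(P+s')+P(P-s)+P(P-s')\in\mathcal U(T).$$

The same holds with $-s$ in place of $s$, so $ss'$ is balanced.

For (3), put $\xi=s/(\gamma t)$, $\mu=\lceil\xi\rceil$ and $Q=\gamma t^d$. Choose $d$ so large that

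$$u=Q^2+2Q\xi=t^{d-1}(\gamma^2t^{d+1}+2s)$$

belongs to $\mathcal U(T)$, and that $Q+\mu\ge1$ and $2t^{d-1}>(\mu-1)^2$ throughout $T$. Since $\mu-1\le\xi-1/(\gamma t)$,

$$(Q+\mu-1)^2\le u-2t^{d-1}+(\mu-1)^2<u\le(Q+\mu)^2 .$$

Hence $Q+\mu=\lceil\sqrt u\,\rceil\in\mathcal U(T)$, and $\mu\in\mathcal A(T)$. The other assertions follow from

$$\lfloor s/(\gamma t)\rfloor=\lceil(s-\gamma t+1)/(\gamma t)\rceil=-\lceil -s/(\gamma t)\rceil .$$

∎

The next lemma is the key step. It splits the counter into two independent balanced parts. Let $\rho(t)=\lceil t^{1/3}\rceil$.

**Lemma 6:** There are a definable set $T_*\subseteq\{2,3,\dots\}$ and a function $\delta:T_*\to N$ such that

(1) $\rho$ and $\delta$ are balanced on $T_*$, and the graph of $\rho$ over $T_*$ is definable;

(2) if $e,r\in N$ and $r\ge5(e+1)^2$, then $t=r^3-3re$ belongs to $T_*$ and satisfies $t\ge r$, $\rho(t)=r$ and $\delta(t)=e$.

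Proof:

On $T_0=\{2,3,\dots\}$ define

$$\theta=\lceil t^{2/3}\rceil,\qquad h=\theta^2(\theta-1)-t^2,\qquad \eta=\lfloor h/t\rfloor .$$

The functions $\rho$, $h$ and $\eta$ belong to $\mathcal A(T_0)$. Since $v^3-v^2$ increases for $v\ge1$, we have $h\ge-t^{4/3}$. Thus $h/t\ge-\rho$, and so $\eta\ge-\rho$.

Let $T_*=\{t\in T_0\mid\rho+\eta\le0\}$, which is definable by Lemma 5(1). On $T_*$ we have $-\rho=\eta$, so $\rho$ is balanced there. Its graph is defined by $r\ge1$, $r^3\ge t$ and $r+\eta(t)\le0$. By Lemma 5, the nonnegative function

$$\delta=\left\lfloor\frac{\rho^2(\rho^3-t)}{3t}\right\rfloor$$

is balanced on $T_*$. This proves (1).

Now let $t=r^3-3re$ as in (2). The hypothesis gives $t\ge r$, $t>4r^2e^2$ and $(r-1)^3<t\le r^3$. In particular $\rho(t)=r$. For $v=r^2-2e$ we have

$$v^3-t^2=3r^2e^2-8e^3\ge0,$$

so $\theta\le v$. Therefore

$$h+rt\le v^3-v^2-t^2+rt=3r^2e^2+r^2e-8e^3-4e^2\le4r^2e^2<t .$$

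Thus $\eta\le-r$, and $t\in T_*$. Finally, $\rho^2(\rho^3-t)/(3t)=e+3re^2/t$, and the integer part of this number is $e$. ∎

**Lemma 7:** For every $\nu\ge0$ there are a definable set $T$ and balanced functions $\sigma,\delta_1,\dots,\delta_\nu:T\to N$ with the following properties. The graph of $\sigma$ is definable. For every $e\in N^\nu$ and every integer $r\ge5(|e|+1)^2$, some $t\in T$ satisfies $t\ge r$, $\sigma(t)=r$ and $(\delta_1(t),\dots,\delta_\nu(t))=e$.

Proof:

For $\nu=0$ take $T=\{2,3,\dots\}$ and $\sigma(t)=t$. Given the objects for $\nu$, let $T'=\{t\in T_*\mid\rho(t)\in T\}$. This set is definable because the graph of $\rho$ is.

If $s$ is balanced on $T$, then $\rho^d\pm s\circ\rho\in\mathcal U(T')$ for large $d$. Since $\rho^d$ is balanced on $T'$, so is $s\circ\rho$. We take as the new functions

$$\sigma\circ\rho,\quad \delta_1\circ\rho,\ \dots,\ \delta_\nu\circ\rho,\quad \delta .$$

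The first of them has a definable graph. Given $(e,e_{\nu+1})$ and an admissible $r$, choose $t\ge r$ in $T$ for $e$ and $r$. By Lemma 6, the point $t^3-3te_{\nu+1}$ lies in $T'$ and has the required properties. ∎

## A Construction Realizing the Least Element

The next lemma ties the counter to an ordinary variable of the system. This is where the bound on Diophantine witnesses is used.

**Lemma 8:** Let $A\subseteq N^{1+\nu}$ be bounded Diophantine and let $c\ge1$. There are a definable set $T$, a function $\zeta:T\to N$ with definable graph, and a map $b:T\to N^\nu$ with balanced components, such that

(1) $(\zeta(t),b(t))\in A$ for every $t\in T$;

(2) every $(z,v)\in A$ with $|v|\le(z+2)^c$ equals $(\zeta(t),b(t))$ for some $t\in T$ with $t>|v|$.

Proof:

Let $P(z,v,w)$ represent $A$, with all its zeros obeying the bound. Choose $K\ge1$ such that $(z+2)^K\ge5(|(z,v,w)|+1)^2$ at every zero with $|v|\le(z+2)^c$.

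Apply Lemma 7 with one function $\delta_i$ for each variable of $P$, and rename these functions $\zeta,b,\omega$. Let $T$ be the part of their domain on which

$$P(\zeta,b,\omega)^2+\big((\zeta+2)^K-\sigma\big)^2\le0 .$$

This set is definable by Lemma 5, and (1) holds on it. Taking $r=(z+2)^K$ in Lemma 7 gives (2).

For $t\in T$, the equation $z=\zeta(t)$ holds exactly when there are $r$ and $y$ with $r=\sigma(t)$, $y=z+2$, $r\ge y^K$ and $y^K\ge r$. These conditions are definable. ∎

Proof of Theorem 2 (sufficiency):

Assume (i)–(iii). We construct a system whose solutions project onto $\{(a,z)\mid F(a)\le z\}$. Since $F$ is isotone, the least value of $z$ under the lower bound $a$ is then $F(a)$, as required.

*The semialgebraic case.* Apply Lemma 8 to $A=\{(z,v)\mid F(v)\le z\}$, with $c$ from (iii), and impose

$$t\in T,\quad z=\zeta(t),\quad H\ge(z+2)^c,\quad \min(a_j,H)\le x_j\le b_j(t)\quad(j=1,\dots,p).$$

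By Lemma 5(1), this uses only (E1)–(E3) and (E5). Put $a'=a\wedge(z+2)^c$.

If $F(a)\le z$, we obtain a solution by taking $H=(z+2)^c$, $x=a'$, and $t$ with $\zeta(t)=z$ and $b(t)=a'$. Conversely, any solution has $a'\le b(t)$, so $F(a')\le z$. The coordinates in which $a$ exceeds $a'$ are then large at $a'$, and (iii) gives $F(a)=F(a')\le z$.

*The polynomial and quadratic cases.* Here $\lambda$ is a constant, $c$ or $0$. Call $j$ *free* at $a$ if $F$ has a finite upper bound as $a_j$ increases with the other coordinates fixed. We use three facts.

- A large coordinate is free, by (iii).
- The points at which $j$ is not free form an upward closed set.
- If $j$ is free at $a$, then replacing $a_j$ by $\min(a_j,\lambda)$ does not change $F$. Indeed, $j$ becomes large when $a_j$ is increased far enough, so by (iii) $F$ is constant on that line from $\lambda$ onward.

For $I\subseteq\{1,\dots,p\}$ and $\beta\in\{0,\dots,\lambda\}^{I^c}$, consider the points $\alpha$ with $\alpha_{I^c}=\beta$ at which no $j\in I$ is free. For each minimal such point, list the pair $(I,\alpha)$. The list is finite by Dickson's lemma.

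We claim that $F(a)\le z$ if and only if every listed pair satisfies

$$a\ge\alpha\ \Longrightarrow\ F(a_I,\alpha_{I^c})\le z. \tag{4}$$

If $F(a)\le z$, then (4) follows from isotonicity. For the converse, start from $a$ and $I=\{1,\dots,p\}$. As long as some $j\in I$ is free at the current point, replace $a_j$ by $\min(a_j,\lambda)$ and delete $j$ from $I$. The value of $F$ never changes. The final point is $(a_I,\alpha_{I^c})$ for a listed pair with $\alpha\le a$, so (4) gives $F(a)\le z$.

It remains to express (4) for a single pair. Apply Lemma 8 to

$$A=\{(z,v_0,v_I)\mid v_0=0\ \text{ or }\ F(v_I,\alpha_{I^c})\le z\}.$$

Put $a_0=1$ and $J=\{j\in I^c\mid\alpha_j>0\}$. Choose $d\ge p$ so large that $t^d-b_j\in\mathcal U(T)$ for all $j\in I\cup\{0\}$. Impose $t\in T$, $z=\zeta(t)$, and

$$\begin{aligned}
&u_j\ge a_j-\alpha_j+1\quad(j\in I\cup J),\qquad u_j(1-s_j)^2\le0\quad(j\in J),\\
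&\psi\ge\prod_{j\in I}u_j\prod_{j\in J}s_j,\\
&y_j\ge t^d-b_j(t),\qquad t^d\ge w_j\ge\psi,\qquad w_j^2\ge w_j(a_j+y_j)\qquad(j\in I\cup\{0\}).
\end{aligned}$$

All these conditions are definable, apart from the inequalities (E4) indexed by $J$. In the quadratic case $\lambda=0$, so $J$ is empty.

Suppose that the conditions hold and that $a\ge\alpha$. Then $\psi\ge1$, so $w_j\ge1$ and

$$t^d\ge w_j\ge a_j+y_j\ge a_j+t^d-b_j(t).$$

Thus $b_0(t)\ge1$ and $b_I(t)\ge a_I$. Lemma 8(1) and isotonicity now give (4).

Conversely, suppose that (4) holds. If $a\not\ge\alpha$, then $a_j<\alpha_j$ for some $j\in I\cup J$, and the corresponding factor of the product can be made zero. We take $\psi=0$, all $w_j=0$, and any $t\in T$ with $\zeta(t)=z$. Such a $t$ exists because $(z,0,0)\in A$.

If $a\ge\alpha$, then no $j\in I$ is free at $(a_I,\alpha_{I^c})$. Hence none is large there, and $|a_I|<(z+2)^c$. By Lemma 8(2) there is $t>|a_I|$ in $T$ with $\zeta(t)=z$, $b_0(t)=1$ and $b_I(t)=a_I$. Take

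$$u_j=a_j-\alpha_j+1,\quad s_j=1,\quad \psi=\prod_{j\in I}u_j,\quad y_j=t^d-a_j,\quad w_j=t^d .$$

Then $\psi\le t^p\le t^d$, and all the conditions hold. ∎

**Example 2:** Let $F:N\to N$ be isotone and unbounded. Then no coordinate can be large, and in all three cases (iii) says that $a<(F(a)+2)^c$ for all $a$. Thus such a least element function grows at least like a positive power of $a$.

On the other hand, it can exceed any given nondecreasing computable function $G$. Let $P(v,y,w)=0$ be a Diophantine representation of $y=G(v)$ (see [9]), and put

$$F(a)=\min\{|(v,y,w)|\ :\ v\ge a,\ P(v,y,w)=0\}.$$

Then $\max(a,G(a))\le F(a)<\infty$, and (i)–(iii) hold. So $F$ comes from a quadratic system.

We next draw the consequences for sets.

**Theorem 9:**

(1) Every coordinate projection of the solution set of a semialgebraic system is bounded Diophantine. It is also a projection of the solution set of a system of inequalities (E1)–(E3) and (E5). If the original system is polynomial, (E4) may be used in place of (E5).

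(2) A subset of $N$ is the set of values of one variable on the solutions of a semialgebraic system if and only if it is bounded Diophantine. The system may be taken to be quadratic.

(3) For each fixed semialgebraic system, deciding whether $F(a)\le z$, with $a$ and $z$ in binary, is in NP. For some fixed quadratic system with $p=1$ it is NP-complete.

Proof:

Let $F_j$ be the least element function with $\ell=j$. The projection on the first $p$ coordinates is $\{a\mid F_j(a)\le a_j,\ j=1,\dots,p\}$, so (1) follows from Theorem 2. Statement (2) follows from (1) and from Lemma 8 with $\nu=0$, which gives $A=\zeta(T)$.

The first part of (3) follows from Theorem 2(ii). Manders and Adleman [8] proved that it is NP-complete to decide, for positive integers $\alpha,\beta,\gamma$, whether $\alpha x^2+\beta y=\gamma$ is solvable in $N$. Code the triples by applying the injection $(u,v)\mapsto(u+v)^2+u$ twice. The codes of the solvable instances form an NP-complete, bounded Diophantine set $A\subseteq N$. Realize $A$ by (2) as the set of values of $x_1$, and take $p=\ell=1$. Then $a\in A$ if and only if $F(a)\le a$. ∎

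Finally we compare the two parameters of $X^+_{q,a}$. For linear $f$, a translation absorbs $a$ into $q$. In any system, the infeasible lower bounds $a$ form a finite union of translated orthants, by Dickson's lemma. The dependence on $q$ is quite different, already for quadratic $f$.

**Theorem 10:** A set $W\subseteq Z^p$ has the form $\{v\mid X^+_{(v,q'),0}\cap N^n\ne\emptyset\}$, for some quadratic pre-Leontief function $f$ and some fixed integer vector $q'$, if and only if $W$ is recursively enumerable and upward closed.

Proof:

Necessity is clear. For sufficiency, use [9] to write $W=\{e-e'\mid P(e,e',w)=0\}$, with all variables in $N$. Lemmas 7 and 5 give a definable set $T$ and balanced functions $s_1,\dots,s_p$ with $s(T)=W$. For large $d$ impose

$$t\in T,\qquad y_j\ge t^d+s_j(t),\qquad t^d\ge u_j,\qquad u_j-y_j+v_j\ge0\qquad(j=1,\dots,p).$$

Each $v_j$ occurs only as the constant term of one inequality. The system has a solution exactly when $v\ge s(t)$ for some $t\in T$, that is, when $v\in W$. ∎

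The product (E2) cannot be omitted from this construction, since systems of (E1) and (E3) alone are prequadratic and hence decidable [10]. It is also the only one of (E1)–(E3) that is not separable. We leave open the description of the least element functions of separable polynomial systems.
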